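# Optimal Hashed Block Sampling for Empirical Variance under Limited Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Zhang and Wang (KDD 2022) estimate the empirical variance of a column by sampling blocks of a table stored by a 4-wise independent hash function. For error $\epsilon$, failure probability $\delta$ and a predicate of selectivity $\theta$ matching $n$ records, their expected running time is $O(\log(\log n/\delta)/(\epsilon^2\theta))$. We give an algorithm that needs only pairwise independence and runs in expected time $O((\nu+\epsilon)\log(1/\delta)/(\epsilon^2\theta))$, where $\nu\le 1/4$ is the variance of the squared deviations.

Our main result concerns the number of pages read. For $N$ records, $B$ records per page, $q$-wise independent hashing and no predicate, the optimal number for large $N$ is

$$\Theta\left(\frac{\log(1/\delta)}{B\epsilon^2}+\frac1\epsilon\log\Big(1+\frac{\kappa}{B\epsilon}\Big)\right),\qquad \kappa=\Big(\delta\,(N/B)^{\lfloor q/4\rfloor}\Big)^{-1/\lfloor q/2\rfloor},$$

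for every fixed $q\ge2$ and all $B\le\epsilon^{-2}$. This is up to a factor $1/\epsilon$ below the optimum for algorithms that assume nothing about the layout. At $\delta=1/N$, independence 8 is necessary and sufficient to match a fully random hash function. In particular, the earlier confidence guarantee does not hold for every 4-wise independent family.

**Keywords:** Empirical Variance; Block Sampling; Limited Independence; Lower Bounds

## 1 INTRODUCTION

Query optimizers and feature selectors often need the variance of a column restricted by a predicate. Sampling records independently gives reliable estimates, but it fetches a page for each value. Block sampling takes many values from each page. Its difficulty is that these values may be correlated.

Chen, Zhang and Wang [5] proposed to let hash-based storage supply the missing randomness. They estimate the variance within each of several blocks and take the median. Their main result (Theorems 2 and 3 of [5]) states error at most $\epsilon$ with probability $1-\delta$, in expected time

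$$O\big(\min\{N,\ \log(\log n/\delta)/(\epsilon^2\theta)\}\big).$$

Later, Narayanan, Rozhoň, Tětek and Thorup [12] gave block sampling algorithms that are correct on every layout, and optimal among such algorithms. They must read $\Omega(1/\epsilon)$ pages however large the pages are, since an $\epsilon$ fraction of unusual pages could change the answer.

This leaves open how many pages hashing actually saves. The obstacle is that the table is hashed once. All blocks share the same hash function, so repetition does not remove the risk of a bad layout.

We measure this risk by one quantity, the variance between pages. We bound its tail, turn that bound into a confidence interval, and build a sequential algorithm on the interval. We then construct hash families showing that the resulting page count is necessary. The contributions are as follows.

- **Running time.** We remove the $\log\log n$ term, gain a factor $\nu+\epsilon$, and lower the required independence from four to two (Theorems 2 and 3).
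- **Pages.** The same algorithm reads an optimal number of pages for every fixed degree of independence (Theorems 3 and 5). It is never worse than the bound obtained from [12], and it can be better by a factor $1/\epsilon$.
- **Independence.** For $\delta=N^{-a}$, the least independence that matches full randomness is exactly $4\lfloor a\rfloor+4$ (Corollary 1).

Optimality refers to worst-case columns, no predicate, $B\le\epsilon^{-2}$ and large tables. We do not claim it for small $\theta$ or $\nu$. For queries with predicates we assume that the page boundaries of the hashed table are known, which costs one offset per page in a compact export. Section 3.5 removes this assumption for queries without predicates.

## 2 PRELIMINARIES

### 2.1 Problem Definition

A table $\mathcal D$ has $N$ records with distinct keys. Record $u$ has a value $x_u\in[0,1]$. A predicate selects $n\ge1$ records, and the selectivity $\theta=n/N$ is unknown. Let $\mu$ and $\sigma^2$ be the mean and empirical variance of the selected values. Let $\nu$ be the empirical variance of the numbers $(x_u-\mu)^2$ over the selected records, so $\nu\le\sigma^2\le1/4$. (In [5], $N$ and $\delta$ are written $n'$ and $p_f$.)

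**Definition 1 ($\epsilon$-approximate empirical variance).** *Given $0<\epsilon\le1$ and $0<\delta\le1/e$, the task is to output $\hat\sigma^2$ with $\Pr(|\hat\sigma^2-\sigma^2|>\epsilon)\le\delta$.*

The table and the query are fixed. Probabilities and expectations are over both the hash function and the algorithm's coins. A hash function is *$q$-wise independent* if any $q$ distinct keys receive independent uniform values.

**Definition 2 (Hashed layout).** *Let $B\le N$ be the page capacity and $K=N/B$. A $q$-wise independent function $\hbar$ maps keys to $t$ buckets, where $2K\le t\le4K$. A bucket with $M$ records occupies $\max\{1,\lceil M/B\rceil\}$ pages, with its records in arbitrary order.*

The number $P$ of pages is at most $t+K\le5K$. Unused rows are treated as records that fail the predicate. Reading one row takes unit time. A fetched page stays in the buffer, so the page cost is the number of distinct pages read.

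Throughout, $q\ge2$ is fixed and implicit constants may depend on it. For $q\ge6$ the upper bounds assume $\epsilon n\ge\sqrt K$. For $q\le5$ there is no such assumption.

**Table 1: Derived parameters.**

| Notation | Definition |
|---|---|
| $L,\ r$ | $\ln(1/\delta),\ \lfloor q/2\rfloor$ |
| $\kappa$ | $(\delta K^{\lfloor q/4\rfloor})^{-1/r}$ |
| $w^*,\ R^*$ | $(\nu+\epsilon)/(\epsilon^2\theta),\ 1/(\epsilon\theta)$ |
| $\bar f$ | $N^{-1}\sum_{u\in\mathcal D}f(u)$ |
| $\Pi(w,R)$ | $L+Lw/B+R\ln(1+\kappa w/(BR))$ |

The function $\Pi$ increases in both arguments, and $\Pi(zw,zR)\le z\,\Pi(w,R)$ for $z\ge1$. Since $\kappa\le1/\delta$ and $1+\kappa y\le(1+\kappa)(1+y)$,

$$R\ln\Big(1+\frac{\kappa w}{BR}\Big)=O\Big(RL+\frac wB\Big).\tag{1}$$

### 2.2 Existing Approximate Solutions

We state the costs for $\theta=1$ and worst-case columns.

**Independent sampling.** The bounds of Maurer and Pontil [10] need $O(L/\epsilon^2)$ records. Martinez-Taboada and Ramdas [9] give sharper intervals that adapt to $\nu$. Each record may cost a page.

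**Scanning a hash range.** The moment inequality for limited independence [16] shows that $O(1+\delta^{-1/r}/(B\epsilon^2))$ consecutive buckets suffice. This is polynomial in $1/\delta$.

**State-of-the-art block sampling.** The mean estimator of [12] reads $O(1/\epsilon+V/\epsilon^2)$ pages in expectation at constant confidence, where $V$ is the variance between pages. Applying it to $x$ and $x^2$ on a hashed layout and boosting gives $O(L/\epsilon+L/(B\epsilon^2))$ pages.

**Deficiency of existing solutions.** The term $L/\epsilon$ dominates once $B>1/\epsilon$. The algorithm of [5] has no such term, but its median step (Lemma 5 there) treats the blocks as independent. They are independent only given the layout, whereas the bound for one block averages over layouts. Section 3.4 shows that no other analysis can close this gap.

## 3 OUR SOLUTION

We keep two separate budgets. The number of records controls ordinary sampling error. The number of pages protects against a bad layout. Omitted proofs are in Appendix A.

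### 3.1 Estimator of Empirical Variance

A *probe of size $b$* chooses a uniform page and draws $b$ of its $B$ rows with replacement. For $f:\mathcal D\to[-1,1]$, extended by zero to unused rows, the probe's value $Y(f)$ is $PB/N$ times the average of $f$ over the drawn rows. On every layout, $Y(f)$ has mean $\bar f$. Let $V(f)$ be the variance of $\mathbb E[Y(f)\mid\text{page}]$ over the choice of page. It is a function of the layout.

Call a nonnegative function $H$ of the layout *tame* if

$$\mathbb E\,(H-C_0)_+^r\le C_0K^{-\lfloor q/4\rfloor}$$

for a constant $C_0$ depending only on $q$. A tame variable has expectation $O(1)$. Constant multiples and sums of boundedly many tame variables are tame. By convexity, so is any average of tame variables with a common $C_0$.

**Lemma 1.** *Let $\hbar$ be $q$-wise independent. Let $I_1,I_2,\dots$ be sets of hash values, with each value in at most 8 sets, and let $I_j$ contain a fraction $p_j\le4/K$ of all values. For $f:\mathcal D\to[-1,1]$ put*

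$$Q(f)=\sum_j\Big(\sum_u f(u)\big(\mathbb 1[\hbar(u)\in I_j]-p_j\big)\Big)^2 .$$

*If $F\ge\sum_uf(u)^2$, and also $F\ge\sqrt K$ when $q\ge6$, then $Q(f)/F$ is tame.*

Call $(f,v)$ *admissible* if $|f|\le1$, $v\ge\overline{f^2}$ and $v\ge\epsilon\theta$.

**Lemma 2.** *If $(f,v)$ is admissible, then $V(f)\le Hv/B$ for some tame $H\ge1$.*

Fix a sufficiently large constant $C$. A *$(w,R)$-sample* consists of $m=\lceil C\,\Pi(w,R)\rceil$ independent probes of size $b=\lceil CLw/m\rceil$. By (1), it reads $O(Lw)$ rows when $1\le R\le w$. From the probe values define

$$\bar Y(f)=\frac1m\sum_iY_i(f),\qquad \hat V(f)=\frac1m\sum_i\big(Y_i(f)-\bar Y(f)\big)^2,\qquad \Delta(f)=16\sqrt{L\hat V(f)/m}.$$

Note that $\Delta$ is a seminorm in $f$.

**Theorem 1.** *Fix an admissible pair $(f,v)$ and numbers $\eta>0$ and $w\ge v/\eta^2$. Let $R$ be chosen before the probes, possibly depending on the layout. A $(w,R)$-sample satisfies*

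$$\Pr\Big(R\ge1/\eta\ \text{ and }\ |\bar Y(f)-\bar f|>\eta+\Delta(f)\Big)=O\Big(\delta\sqrt{v/(\eta^2w)}\Big).$$

The failure probability decays geometrically as $w$ doubles. Summing over rounds therefore costs no $\log\log$ term.

**Estimating the variance.** For $0\le j\le4$, let $e_j(u)=x_u^j$ on selected records and $e_j(u)=0$ elsewhere. Thus $e_0$ is the indicator of the predicate. Put

$$\hat\theta=\bar Y(e_0),\quad \hat\mu=\bar Y(e_1)/\hat\theta,\quad \hat\sigma^2=\bar Y(e_2)/\hat\theta-\hat\mu^2,\quad \hat g=e_0\cdot\big((x-\hat\mu)^2-\hat\sigma^2\big).$$

Every statistic used below can be computed from the five numbers $Y_i(e_0),\dots,Y_i(e_4)$ of each probe.

### 3.2 $\epsilon$-Approximate Query

**The algorithm.** The first phase estimates the order of magnitude of $\theta$. The second doubles the record budget until the sample certifies its own accuracy. Below, $c$ is a sufficiently small absolute constant.

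Each phase has its own two independent sequences of uniform pages, generated as needed. Odd rounds take their pages from a prefix of the first sequence, and even rounds from a prefix of the second. Rows within pages are always drawn afresh. Thus pages are reused, while consecutive rounds are independent given the layout.

> **Algorithm 1: $\epsilon$-approximate Empirical Variance**
>
> 1. For $\tau=1,\frac12,\frac14,\dots$, draw $2\lceil L\rceil$ groups, each with $\lceil1/(B\tau)\rceil$ probes of size $\min\{B,1/\tau\}$. End this phase when at least half of the groups have average $Y(e_0)$ at least $\tau$.
> 2. Set $R=32/(c\epsilon\tau)$.
> 3. For each power of two $w\ge R/c$ in increasing order, draw a $(w,R)$-sample. Return $\hat\sigma^2$ if $\hat\theta>0$ and
>    - (T1) $\Delta(e_j)\le c\sqrt\epsilon\,\hat\theta$ for $j=0,1,2,3$;
>    - (T2) $\Delta(\hat g)\le c\epsilon\hat\theta$;
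>    - (T3) $\bar Y(\hat g^2)+\Delta(\hat g^2)+\epsilon\hat\theta\le c^3w\epsilon^2\hat\theta^2$.
>
> If $N$ steps elapse at any point, scan the table and return $\sigma^2$.

**Theoretical analysis.** We run the algorithm with $\delta$ divided by a suitable constant. This changes $L$, $\kappa$ and $\Pi$ only by constant factors.

**Theorem 2.** *For every $q\ge2$, Algorithm 1 returns $\hat\sigma^2$ with $|\hat\sigma^2-\sigma^2|\le\epsilon$ with probability at least $1-\delta$.*

**Theorem 3.** *Algorithm 1 takes expected time*

$$O\left(\min\left\{N,\ \frac{(\nu+\epsilon)L}{\epsilon^2\theta}\right\}\right),$$

*and the expected number of pages it reads is*

$$O\big(\Pi(w^*,R^*)\big)=O\left(L+\frac{(\nu+\epsilon)L}{B\epsilon^2\theta}+\frac1{\epsilon\theta}\ln\Big(1+\frac{\kappa(\nu+\epsilon)}{B\epsilon}\Big)\right).$$

**Remark.** The last term is at most $\kappa w^*/B$, so the second term absorbs it whenever $\kappa\le L$. Under 4-wise independence this happens for all $\delta\ge B/N$.

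### 3.3 Approximate Top-$k$ Query

Given $h$ attributes, the query of [5] asks for $k$ of them with $\epsilon$-accurate variance estimates. The $k$-th estimate must also be within $\epsilon$ of the $k$-th largest variance. Let $\nu_i$ be the value of $\nu$ for attribute $i$.

**Theorem 4.** *The approximate top-$k$ query can be answered with probability $1-\delta$ in expected time*

$$O\Big(\min\Big\{hN,\ \frac{\log(h/\delta)}{\epsilon^2\theta}\sum_{i=1}^h(\nu_i+\epsilon)\Big\}\Big).$$

*Proof.* Run Algorithm 1 on each attribute with failure probability $\delta/h$, and return the $k$ largest estimates. Moving every entry of a list by at most $\epsilon$ moves its $k$-th largest entry by at most $\epsilon$. □

### 3.4 Block Number

We next show that the number of pages cannot be reduced. The lower bound covers Definition 2 and the compact layout of Section 3.5. It holds even if the key and hash value at every position are given for free.

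**Theorem 5.** *Fix $q\ge2$. Let $\epsilon$ and $\delta$ be below a sufficiently small constant, and let $N\ge(BL/\epsilon)^8$ be a multiple of $4B$. Suppose an algorithm satisfies Definition 1 for all tables of $N$ records and all $q$-wise independent hashed layouts. Then, on some table with $\theta=1$ and a fully random hash function, its expected number of pages is*

$$\Omega\left(\frac L{B\epsilon^2}+\frac1\epsilon\ln\Big(1+\frac\kappa{B\epsilon}\Big)\right).$$

For $B\le\epsilon^{-2}$ this matches Theorem 3. The proof builds a family that occasionally produces a deceptive layout. Most of its pages look as if they came from a table of smaller variance, and a few pages hold the difference.

**Corollary 1.** *Fix $a>0$, and let $\delta=N^{-a}$ and $\theta=1$.*

1. *If $q\ge4\lfloor a\rfloor+4$, then $O(L+L/(B\epsilon^2))$ pages suffice for all $B\le N^{1-a/\lfloor q/4\rfloor}$.*
2. *If $q<4\lfloor a\rfloor+4$, then $N^{\Omega(1)}$ pages are necessary for $B=\epsilon^{-2}$ and $N=4B^{13}$, although $L+L/(B\epsilon^2)=O(\log N)$.*

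*Proof.* In the first case $\kappa\le1$, and Theorem 3 applies. (If $\epsilon N<\sqrt K$, a full scan is within the bound.) In the second case $\lfloor q/4\rfloor\le a$, so $\kappa\ge B^{a/r}$. Theorem 5 then gives $\Omega(\min\{\kappa,1/\epsilon\})$. □

**Remark.** Take $q=4$ and $\delta=1/N$, the default failure probability in [5], with the parameters of the second case. Then $\kappa=1/\epsilon$, so $\Omega(1/\epsilon)=N^{\Omega(1)}$ pages are necessary. The algorithm of [5] always stops at block size $O(\epsilon^{-2})=O(B)$, so it reads $O(\log^2N)$ pages. Hence Theorem 2 of [5] fails for some 4-wise independent family. This is a worst-case statement and does not contradict the experiments reported there.

### 3.5 Optimization: Removing the Page Offsets

In the *compact layout*, as in [5], records are sorted by hash value and packed without gaps. We assume at least $N$ possible hash values and $N\ge3B$. Ties are ordered arbitrarily. A probe now chooses a uniform position and averages $f$ over $b$ draws from the $B$ records that start there, cyclically. It touches $O(1)$ pages.

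**Theorem 6.** *On the compact layout with no predicate and any $q\ge2$, Definition 1 can be met in expected time $O(\min\{N,L/\epsilon^2\})$ with $O(\Pi(\epsilon^{-2},\epsilon^{-1}))$ expected pages.*

## 4 COMPARISON OF BOUNDS

Our results are theoretical. We report no experiments and have not optimized constants. Table 2 evaluates the bounds when one page holds about as many records as a constant-confidence estimate needs.

**Table 2: Expected pages for $\theta=1$, $B=\epsilon^{-2}$, $\delta=1/N$ and $N$ as in Theorem 5.**

| Method | Pages |
|---|---|
| Independent sampling [10] | $O(\epsilon^{-2}\log N)$ |
| Scanning a hash range [16] | $O(N^{1/r})$ |
| Block sampling on arbitrary layouts [12] | $O(\epsilon^{-1}\log N)$ |
| This paper, $q=2,3$ | $\Theta(\epsilon^{-1}\log N)$ |
| This paper, $q=4,5$ | $\Theta(\epsilon^{-1}+\log N)$ |
| This paper, $q=6,7$ | $\Theta(\epsilon^{-2/3}+\log N)$ |
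| This paper, $q\ge8$ | $\Theta(\log N)$ |

## 5 RELATED WORK

Chaudhuri et al. [4] adapt the size of a block sample to the observed correlation, and Zhu and Kang [17] use block sampling for approximate queries with error guarantees. Variance-adaptive stopping is studied by Dagum et al. [6] and in [12]. Adaptation to $\nu$ is known for independent samples [9]. What is new here is to obtain it together with the page bound.

Limited independence has been studied for linear probing and min-wise hashing [15] and for the largest bucket [8]. Aamand et al. [1] obtain strong sampling guarantees from a specific hash function. Our bounds instead concern all $q$-wise independent families.

Several tools are borrowed. Concentration of quadratic hash statistics under 4-wise independence goes back to [2, 11], and the multigraph expansion in Lemma 1 follows the method of Kane and Nelson [7]. The logarithmic transform in the proof of Theorem 1 is in the spirit of Catoni [3]. Lemma 4 below is the mending argument of O'Donnell and Zhao [14].

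## 6 CONCLUSION

Hashed block sampling can estimate the empirical variance at the adaptive rate of independent sampling, using only pairwise independence. Higher independence saves pages, and the parameter $\kappa$ determines the saving up to constants. Two questions remain open: the optimal page count for small $\theta$ and $\nu$, and whether selective predicates need page offsets.

## A PROOFS

### A.1 The Confidence Bound

**Proof of Lemma 1.** For hash values $y,y'$ let

$$\Gamma(y,y')=\sum_j(\mathbb 1[y\in I_j]-p_j)(\mathbb 1[y'\in I_j]-p_j).$$

We have $\sum_j|\mathbb 1[y\in I_j]-p_j|\le16$. So $|\Gamma|\le16$, and for fixed $y$ and uniform $y'$,

$$\mathbb E\,\Gamma(y,y')=0,\qquad \mathbb E|\Gamma(y,y')|\le128/K.$$

Expanding the squares gives $Q(f)\le16F+X$, where

$$X=\sum_{u\ne u'}f(u)f(u')\,\Gamma(\hbar(u),\hbar(u')).$$

Let $1\le i\le r$. A term of $X^i$ involves at most $q$ keys, so its hash values are independent. View the term as a loopless multigraph with $i$ edges on its keys. If some vertex has degree one, the term has mean zero. Otherwise the graph has $a\le i$ vertices and at most $a/2$ components, so a spanning forest has at least $a/2$ edges.

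Bound $\Gamma$ by 16 on the other edges and remove the leaves of the forest one at a time. This shows that the product of the $\Gamma$ factors has mean $O(K^{-a/2})$ in absolute value. All degrees are at least two, so summing the factors $|f|$ over the choices of keys gives at most $F^a$. There are $O(1)$ graph shapes. Hence

$$|\mathbb EX^i|=O\big((F/\sqrt K)^i\big).$$

The hypothesis $F\ge\sqrt K$ is used only for $i\ge3$, since $\mathbb EX=0$ and $a=2$ when $i=2$.

Now $(Q(f)-16F)_+\le\min\{Q(f),|X|\}$. For even $r$, its $r$-th moment is at most $\mathbb EX^r$. For odd $r$, it is at most

$$\mathbb E[Q(f)X^{r-1}]\le16F\,\mathbb EX^{r-1}+\mathbb EX^r.$$

Both bounds are $O(F^rK^{-\lfloor r/2\rfloor})$, and $\lfloor r/2\rfloor=\lfloor q/4\rfloor$. □

**Proof of Lemma 2.** Take the sets $I_j$ to be the buckets. Let $\ell=N/t\le B/2$, and let $S$ denote the sum of $f$ over a page. A variance is at most the mean squared distance to any constant, so

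$$V(f)\le\frac P{N^2}\sum_{\text{pages}}(S-\ell\bar f)^2\le\frac5{NB}\sum_{\text{pages}}(S-\ell\bar f)^2.$$

Buckets with at most $B$ records contribute at most $Q(f)$ to the sum in total.

Consider a bucket with $M>B$ records, and let $W$ be its sum of $|f|$. It has at most $2M/B$ pages. Both $|\bar f|$ and $\overline{|f|}$ are at most $\sqrt v$, so the bucket contributes at most

$$2W^2+\frac{4M}B\ell^2v\le4\big(W-\ell\,\overline{|f|}\big)^2+\frac{8M}B\ell^2v\le4\big(W-\ell\,\overline{|f|}\big)^2+8v(M-\ell)^2.$$

The last step uses $M-\ell\ge M/2$. We may therefore take

$$H=1+\frac{5\,\big(Q(f)+4Q(|f|)+8vQ(1)\big)}{Nv}.$$

This is tame by Lemma 1, with $F=Nv\ge\epsilon n$ for $f$ and $|f|$, and $F=N$ for the constant function. □

**Proof of Theorem 1.** Fix the layout and $R\ge1/\eta$. Write $Z=Y(f)-\bar f=U+\xi$, where $U=\mathbb E[Z\mid\text{page}]$. Lemma 2 and $PB/N\le5$ give

$$|U|\le6,\qquad \mathbb EU^2\le Hv/B,\qquad \mathbb E\xi^2\le5v/b.\tag{2}$$

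We use $m\ge CL$, $mB\ge CLw$ and $mb\ge CLw$, with $C\ge\max\{640,192r,128C_0\}$.

Replacing $f$ by $-f$ handles the lower tail, so consider the upper tail. Let $\bar Z=\bar Y(f)-\bar f$. If $\bar Z>\eta+\Delta(f)$, choose $a\in\{\eta,2\eta,4\eta,\dots\}$ with $a\le\bar Z<2a$. Then $\Delta(f)<2a$, so the event

$$E_a=\{\bar Z\ge a,\ \hat V(f)\le ma^2/(64L)\}$$

occurs. Put $\rho=v/(a^2w)\le1$. It suffices to bound the probability of $E_a$, averaged over layouts, by $O(\delta\sqrt\rho)$, since these bounds sum geometrically over $a$.

*Step 1: a fixed layout.* The function $\varphi(y)=\ln(1+\max\{y,-1/2\})$ is nondecreasing and satisfies $\varphi(y)\ge y-y^2$ for all real $y$. Set

$$\lambda=\min\Big\{\frac{16L}{ma},\ \max\Big\{\frac1{24},\frac{aB}{8Hv}\Big\}\Big\}.$$

On $E_a$ we have $\hat V(f)+a^2\le ma^2/(32L)$. Therefore

$$\sum_i\varphi(\lambda Z_i)\ge\sum_i\varphi\big(\lambda(Z_i-\bar Z+a)\big)\ge m\lambda a-m\lambda^2(\hat V(f)+a^2)\ge m\lambda a/2.$$

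On the other hand, $\mathbb EZ=0$ and $(y-1/4)_+\le y^2$, so

$$\mathbb Ee^{\varphi(\lambda Z)}=1+\mathbb E(-\lambda Z-\tfrac12)_+\le1+\mathbb E(-\lambda U-\tfrac14)_++\lambda^2\,\mathbb E\xi^2.$$

The middle term is zero if $\lambda\le1/24$. Otherwise it is at most $\lambda^2Hv/B\le\lambda a/8$. The last term is at most $80\lambda a\rho/C\le\lambda a/8$. Markov's inequality now gives

$$\Pr(E_a)\le e^{-m\lambda a/4}\le\delta^4+G,\qquad G=\exp\Big(-\max\Big\{\frac{m_0\eta}{96},\frac{m_0B}{32H\rho w}\Big\}\Big),$$

where $m_0=C\,\Pi(w,1/\eta)\le m$. Chebyshev's inequality and (2) also give $\Pr(E_a)\le\rho H$. Together,

$$\Pr(E_a)\le\delta^2\sqrt{\rho H}+G.$$

This bound does not depend on $R$.

*Step 2: averaging over layouts.* The first term has mean $O(\delta\sqrt\rho)$. If $H\le2C_0$, then $G\le e^{-2L/\rho}\le\delta\rho$.

If $H>2C_0$, bound the maximum in $G$ from below by the average of its two entries, and use $e^{-z}\le r!/z^r$. Tameness gives $\mathbb E[H^r;H>2C_0]=O(K^{-\lfloor q/4\rfloor})=O(\delta\kappa^r)$. Hence

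$$\mathbb E[G;H>2C_0]=O\Big(\delta\rho^r\Big(\frac{\kappa w}{m_0B}\Big)^re^{-m_0\eta/192}\Big).$$

Put $y=\kappa w\eta/B$. Then $m_0\eta\ge C\ln(1+y)\ge y/(1+y)$. It follows that $\kappa w/(m_0B)\le1+y$ and $e^{-m_0\eta/192}\le(1+y)^{-r}$. So $\mathbb EG=O(\delta\rho)$. □

### A.2 The Algorithm

Let $g=e_0\cdot((x-\mu)^2-\sigma^2)$. Then $|g|\le1$, $\bar g=0$, $\overline{g^2}=\theta\nu$, and

$$\hat\sigma^2-\sigma^2=\bar Y(g)/\hat\theta-(\hat\mu-\mu)^2.\tag{3}$$

We use six admissible pairs: $e_0,\dots,e_3$ with $v=\theta$, and $g,g^2$ with $v=\theta(\nu+\epsilon)$. None of them depends on the layout. The next lemma relates them to the data-dependent function $\hat g$.

**Lemma 3.** *Suppose $|\bar Y(e_j)-\bar e_j|\le3c\sqrt\epsilon\,\theta$ and $\Delta(e_j)\le2c\sqrt\epsilon\,\theta$ for $j\le3$. Then $\theta/2\le\hat\theta\le2\theta$, and each of*

$$\theta(\hat\mu-\mu)^2,\quad \bar Y((\hat g-g)^2),\quad |\Delta(\hat g)-\Delta(g)|,\quad |\Delta(\hat g^2)-\Delta(g^2)|$$

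*is $O(c^2\epsilon\theta)$, with an implicit constant independent of $c$.*

*Proof.* The claim on $\hat\theta$ is the case $j=0$. The cases $j\le2$ show that $\hat\mu-\mu$ and $\hat\sigma^2-\sigma^2$ are $O(c\sqrt\epsilon)$. The polynomial $(x-\mu)^2-\sigma^2$ and its square are monic, and their coefficients are Lipschitz in $(\mu,\sigma^2)\in[0,1]^2$. So $\hat g-g$ and $\hat g^2-g^2$ are linear combinations of $e_0,\dots,e_3$ with coefficients $O(c\sqrt\epsilon)$. The claims follow because $0\le e_j\le e_0$ and $\Delta$ is a seminorm. □

**Proof of Theorem 2.** We bound the failure probability by $O(\delta)$. Rescaling $\delta$ then gives the theorem.

On every layout, a group in the first phase has average at least $\tau$ with probability at most $\theta/\tau$. So this phase stops at $\tau$ with probability at most $(4\theta/\tau)^{\lceil L\rceil}$. Summing over $\tau>32\theta$ gives $O(\delta)$. Outside this event, $R\ge1/(c\epsilon\theta)$, and every round has $w\ge1/(c^2\epsilon\theta)$.

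Apply Theorem 1 and sum over the powers of two $w$. Except with probability $O(\delta)$, the following hold:

- (a) $|\bar Y(e_j)-\bar e_j|\le c\sqrt\epsilon\,\theta+\Delta(e_j)$ for $j\le3$, in every round;
- (b) $|\bar Y(g^2)-\theta\nu|\le\theta(\nu+\epsilon)/2+\Delta(g^2)$, in every round;
- (c) $|\bar Y(g)|\le c\epsilon\theta+\Delta(g)$, in every round with $w\ge w^*/c^2$.

Consider the round that returns. In the rest of this proof, implicit constants do not depend on $c$. By (a) and (T1), $|\hat\theta-\theta|\le c(\theta+\hat\theta)$, so $\hat\theta\le2\theta$. Hence Lemma 3 applies.

Combine (b), the inequality $g^2\le2\hat g^2+2(\hat g-g)^2$, Lemma 3 and (T3):

$$\frac{\theta(\nu+\epsilon)}2\le\bar Y(g^2)+\Delta(g^2)+\epsilon\theta=O\big(\bar Y(\hat g^2)+\Delta(\hat g^2)+\epsilon\hat\theta\big)=O(c^3w\epsilon^2\theta^2).$$

Thus $w^*=O(c^3w)$, so $w\ge w^*/c^2$ for small $c$. Now (c), (T2) and Lemma 3 give $|\bar Y(g)|=O(c\epsilon\theta)$. By (3), the error is $O(c\epsilon)$, which is at most $\epsilon$ for small $c$. □

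**Proof of Theorem 3.** First ignore the final scan. We use the following observation twice. Suppose rounds are indexed by $z=z_0,2z_0,\dots$, consecutive rounds are independent, and round $z$ fails to stop with probability at most $A/z$. Then a round $z\ge4z_0$ is reached with probability at most $8A^2/z^2$. So the last index has expectation $O(z_0+A)$.

Fix the layout. Let $H$ be the sum of the variables from Lemma 2 for the six pairs, so $\mathbb EH=O(1)$ over layouts.

*First phase.* By (2), a group average has mean $\theta$ and variance $O(H\theta\tau)$. For $\tau\le\theta/2$, it falls below $\tau$ with probability $O(H\tau/\theta)$. By Markov's inequality, the round fails to stop with probability $O(H\tau/\theta)$. The same bound is trivial for $\tau>\theta/2$.

The observation, averaged over layouts, gives $\mathbb E[1/\tau]=O(1/\theta)$ for the final $\tau$. Hence $\mathbb ER=O(R^*)$. This phase costs $O(L/\theta)$ time and $O(L+L/(B\theta))$ pages in expectation.

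*Second phase.* Also fix $R$. By (2), each of the six pairs satisfies

$$\mathbb E\big[(\bar Y(f)-\bar f)^2+\Delta(f)^2\big]=O(Hv/w).$$

So with probability $1-O(Hw^*/w)$ all of the following hold:

- $|\bar Y(e_j)-\bar e_j|$ and $\Delta(e_j)$ are at most $c\sqrt\epsilon\,\theta/2$ for $j\le3$;
- $\Delta(g)\le c\epsilon\theta/4$;
- $|\bar Y(g^2)-\theta\nu|$ and $\Delta(g^2)$ are at most $\theta(\nu+\epsilon)$.

Lemma 3 then gives (T1) and (T2). It also bounds the left side of (T3) by $O(\theta(\nu+\epsilon))$, so (T3) holds once $w$ exceeds a constant multiple of $w^*$. Every round therefore fails to stop with probability $O(Hw^*/w)$. By the observation, the final $w$ has overall expectation $O(R^*+w^*)=O(w^*)$.

This phase takes time $O(Lw)$ for the final $w$. It reads two prefixes of page sequences, whose total length is

$$O(\Pi(w,R))\le O(\Pi(w^*,R^*))\cdot(1+w/w^*+R/R^*).$$

Taking expectations gives time $O(Lw^*)$ and the stated page bound.

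*The final scan.* It caps the time at $O(N)$. By Markov's inequality it occurs with probability $O(Lw^*/N)$. So it adds $O(Lw^*)$ expected time and $O(Lw^*/B)$ expected pages. □

### A.3 The Lower Bound

For a finite nonnegative measure $M$ on a cube $\{\pm1\}^D$, write

$$\hat M(S)=\int\prod_{i\in S}z_i\,dM,\qquad \|M\|^2=\sum_{|S|\le2r}\hat M(S)^2.$$

The sum includes $S=\emptyset$. A probability law is *$d$-wise uniform* if any $d$ coordinates are independent fair signs. Equivalently, its coefficients vanish for $1\le|S|\le d$. Let $\eta_0=e^{-2r}/2$.

**Lemma 4 (after [14]).** *Any vector $(c_S)_{1\le|S|\le2r}$ of Euclidean norm at most $\eta_0$ is the coefficient vector of a probability law. Consequently, every nonzero $M$ satisfies $M\le O(\|M\|)\,M'$ for some $(2r+1)$-wise uniform law $M'$.*

*Proof.* If the first claim fails, separation from the convex hull gives a polynomial $f=\sum_{1\le|S|\le2r}f_S\prod_{i\in S}z_i$ with

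$$\max f<\sum_Sf_Sc_S\le\eta_0\|f\|_2.$$

A polynomial of degree at most $d$ on the uniform cube satisfies $\|f\|_2\le e^d\|f\|_1$ [13, Theorem 9.22]. Since $f$ has mean zero, $\max f\ge\|f\|_1/2\ge\eta_0\|f\|_2$, a contradiction.

For the second claim, add to $M$ a measure of mass $\|M\|/\eta_0$ that cancels its coefficients of degrees $1,\dots,2r$. Normalize, and average the result with its image under $z\mapsto-z$. This last step removes degree $2r+1$. □

Split $N$ positions into $K$ consecutive *segments* of length $B$. Let $\beta>0$ and $8\beta\le p\le1/2$, and put $y=(1-p)/p\ge1$. Define a random variable $\zeta$ as follows.

- With probability $1-p$, set $\zeta=-1$. We call this outcome *ordinary*.
- Otherwise, $\zeta$ takes the values $\pm4y$ with probabilities $\frac14\pm\frac{d_1}2$ and the values $\pm8y$ with probabilities $\frac14\pm\frac{d_2}2$.

Here $d_1+2d_2=1/4$ and $d_1+8d_2=1/(64y^2)$. These equations give $|d_1|,|d_2|\le1/3$ and

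$$\mathbb E\zeta=\mathbb E\zeta^3=0,\qquad|\zeta|\le8/p.$$

The *deceptive law* $\mathcal P$ on $\{\pm1\}^N$ draws an independent $\zeta$ for each segment, and then fills the segment with independent signs of mean $\beta\zeta$.

**Lemma 5.** *Suppose $\Lambda=B\beta^2/p\ge1$ and $K\ge p^{-6}$. Then some $q$-wise uniform law is at least $\gamma\mathcal P$, where $\gamma=\Omega(\Lambda^{-r}K^{-\lfloor q/4\rfloor})$.*

*Proof.* By Lemma 4 it suffices to find $M\ge\Lambda^{-r}\mathcal P$ with $\|M\|=O(K^{\lfloor r/2\rfloor})$.

Say that a law on one segment has *profile* $(a_d)_{1\le d\le2r}$ if every set of size $d$ has coefficient $a_dB^{-d/2}$. We take $M$ to be a weighted sum of $K$-fold products of such laws, all with $a_1=0$.

A set has *type* $(d_1,\dots,d_j)$ if it meets exactly $j$ segments, with these intersection sizes in some order. Let $A$ be the weighted sum of $\prod_ia_{d_i}$ over the components of $M$. There are at most $K^jB^{\sum d_i}$ sets of this type, so they contribute at most $K^jA^2$ to $\|M\|^2$. We must therefore show

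$$K^{j/2}|A|=O(K^{\lfloor r/2\rfloor})\tag{4}$$

for all types with $d_i\ge2$ and $\sum d_i\le2r$. These types have $0\le j\le r$.

The segment law of $\mathcal P$ has $a_d=(B\beta^2)^{d/2}\,\mathbb E\zeta^d$. So $a_1=a_3=0$ and $|a_d|=O(\Lambda^{d/2}p^{1-d/2})$. Hence $\Lambda^{-r}\mathcal P$ contributes $O(p^{j-r})$ to $A$, and

$$K^{j/2}p^{j-r}\le K^{r/2-(r-j)/3}.$$

For even $r$, this proves (4) with $M=\Lambda^{-r}\mathcal P$.

For odd $r$, it proves (4) when $j\le r-2$. Write $2^i$ for $i$ entries equal to 2. Since $a_3=0$, the remaining types are $(2^r)$, $(2^{r-1})$ and, if $r\ge3$, $(2^{r-2},4)$. Their values of $A$ are $O(1)$, $O(1)$ and a positive $O(1/p)$, respectively. The second already satisfies (4). We cancel the third and then the first by adding two components. Their segment laws exist by Lemma 4, and unspecified profile entries are zero.

*First added component (only if $r\ge3$).* Take $a_2=-\eta_0p/2$ and $a_4=\eta_0/2$. Since $r-2$ is odd, a positive weight $O(p^{1-r})$ cancels type $(2^{r-2},4)$.

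This component contributes $O(p^{i+1-r})$ to a type with $i$ twos and $l$ fours. That is $O(1)$ for $(2^r)$ and $(2^{r-1})$. If $j=i+l\le r-2$, then $l\le r-j$, so $r-1-i\le3(r-1-j)$. Therefore $K^{j/2}p^{i+1-r}\le K^{(r-1)/2}$, as (4) requires.

*Second added component.* Take $a_2=\pm\eta_0/2$. Since $r$ is odd, a suitable sign and a weight $O(1)$ cancel type $(2^r)$. The only other types affected are $(2^j)$ with $j\le r-1$, and each changes by $O(1)$. Now (4) holds for every type. □

**Proof of Theorem 5.**

*Step 1: from orderings to hash functions.* Call a random ordering of the records *$q$-wise uniform* if any $q$ records receive uniformly random distinct ranks. Given such an ordering, draw $N$ independent uniform hash values, sort them, and give the $i$-th smallest to the record of rank $i$. Any $q$ keys then have the same joint law of hash values as under a uniform ordering. A uniform ordering yields a fully random function, so this hash function is $q$-wise independent.

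Store the records in rank order. Every page lies within two segments, so it suffices to bound the number of segments read. We also average over a uniform assignment of keys to records. The keys and hash values, listed by rank, are then independent of the column and have the same law in all experiments below. We treat them as coins of the algorithm.

*Step 2: two tables.* Let $\beta=48\epsilon$ and $\rho=1/2-\beta/4$. On the values $(0,\frac12,1)$ define

$$\pi_1=(\tfrac14,\tfrac12,\tfrac14),\qquad\pi_0=(\tfrac\rho2,1-\rho,\tfrac\rho2).$$

Table $\mathcal D_1$ has proportions $\pi_1$ and variance $1/8$. Table $\mathcal D_0$ has $\lfloor\rho N/2\rfloor$ zeros, equally many ones, and halves elsewhere. Its variance is at most $1/8-3\epsilon$.

Let $m$ be four times the expected number of segments read on a uniformly ordered $\mathcal D_0$, rounded down. We may assume $m\le L/\epsilon^2$, because the claimed bound is $O(L/\epsilon^2)$ by (1). Then $mB\le N^{1/4}$.

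Let $E$ be the event that the algorithm reads at most $m$ segments and answers less than $1/8-3\epsilon/2$. On the uniformly ordered $\mathcal D_0$ it has probability at least $1/2$. On any $q$-wise uniform ordering of $\mathcal D_1$ it has probability at most $\delta$. In particular, $m\ge1$.

*Step 3: the first term.* Write $\pi_i(E)$ for the probability of $E$ when all values are drawn independently from $\pi_i$. For $Z\le N^{1/4}$ fixed positions, the probability of given values under a uniform ordering of $\mathcal D_i$ is $1+O(Z^2/N)$ times their probability under independent draws.

For fixed coins, $E$ is a disjoint union of events that each specify the contents of at most $m$ fixed segments. Hence $\pi_0(E)\ge1/4$ and $\pi_1(E)\le2\delta$. Under independent draws the algorithm sees at most $mB$ independent values before $E$ is decided, and $\mathrm{KL}(\pi_0\|\pi_1)=O(\beta^2)$. The data processing inequality gives

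$$O(mB\beta^2)\ge\tfrac14\ln\tfrac1{2\delta}-\ln2.$$

With $s=1/(B\beta^2)$, we conclude that

$$m=\Omega(1+sL).\tag{5}$$

*Step 4: a deceptive ordering.* Let $8\beta\le p\le\min\{1/2,1/s\}$. Lemma 5 applies with $\Lambda=1/(ps)$. Draw $z$ from the law it provides.

Independently, split the positions into ordered pairs uniformly at random. For each pair $(i,i')$, label position $i$ with $z_i$ and position $i'$ with $-z_i$. Exactly half of the labels are positive. Place the records of $\mathcal D_1$ with values 0 or 1 uniformly on the positive positions, and the other records uniformly on the negative positions.

Given the pairing, any $q$ labels depend on at most $q$ coordinates of $z$. So the records at any $q$ positions have the same law as when $z$ is uniform. In that case the ordering is uniform by symmetry. Our ordering is therefore $q$-wise uniform.

Now let $z$ have law $\mathcal P$ instead. Fix at most $m$ segments, with $Z$ positions in all, and fix values for these positions. The segments are all ordinary with probability at least $(1-p)^m$. Independently, the sum of $z$ outside them has mean zero and variance at most $NB$. So its absolute value is at most $2\sqrt{NB}$ with probability at least $3/4$. Condition on both events and on the outside coordinates.

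Reveal the $Z$ positions one at a time. For each, reveal its partner, the order of its pair, its own coordinate and its value. Suppose all partners so far lie outside the fixed segments. The next partner does too, except with probability $O(Z/N)$. Given this, there are two equally likely cases:

- The position comes first in its pair. Its label is positive with probability $(1-\beta)/2$.
- It comes second. Its label is positive with probability $1/2+O(\sqrt{B/N}+Z/N)$.

A positive position receives each of 0 and 1 with probability $1/2+O(Z/N)$. So each step yields an outside partner and the prescribed value $x$ with probability at least $\pi_0(x)-O(\sqrt{B/N}+Z/N)$.

We have $\pi_0(x)\ge1/8$ and $Z(\sqrt{B/N}+Z/N)=O(N^{-3/16})$. The product of the step probabilities is therefore at least half the probability under independent draws from $\pi_0$. Summing over the events that make up $E$ gives

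$$\delta\ge\gamma\cdot\tfrac14(1-p)^m\pi_0(E)\ge\gamma e^{-2pm}/16.$$

Put $T=\kappa s$. Lemma 5 gives $\gamma/(16\delta)\ge(c_1pT)^r$ for a constant $c_1>0$. Hence

$$m\ge\frac{\ln(c_1pT)}{2p}\qquad\text{whenever }8\beta\le p\le\min\{1/2,1/s\}.\tag{6}$$

*Step 5: choosing $p$.* The second term of the theorem is $\Theta(\Phi)$, where $\Phi=\beta^{-1}\ln(1+\beta T)\le T$.

If $s\ge1/(8\beta)$, then $\Phi=O(sL)$ by (1), and (5) suffices. Otherwise let $p=\max\{8\beta,\ e/(c_1T)\}$. There are three cases.

- If $p>\min\{1/2,1/s\}$, then $T=O(1+s)$, and (5) suffices.
- If $p\le\min\{1/2,1/s\}$ and $p=e/(c_1T)$, then (6) gives $m=\Omega(T)$.
- Otherwise $p=8\beta$ and $8c_1\beta T\ge e$. Then (6) gives $m\ge\ln(8c_1\beta T)/(16\beta)=\Omega(\Phi)$.

In every case $m=\Omega(sL+\Phi)$. □

### A.4 The Compact Layout

**Proof of Theorem 6.** We first prove Lemma 2 for this layout with $v=1$. Let $f_0=(f-\bar f)/2$. Let $\ell\le1$ be the expected number of records per hash value. Cut the hash range into cells of $\lfloor B/\ell\rfloor$ consecutive values, with the last cell possibly shorter. Every other cell has expected load between $B/2$ and $B$.

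For a cell $j$ and an integer $0\le z\le3B$, let $G_j(z)$ be the sum of $f_0$ over the first $z$ records from the start of the cell, cyclically. Let $I_{j,z}$ consist of the first $\lfloor z/\ell\rfloor$ hash values from that start. For each $z$, the sets $I_{j,z}$ satisfy the hypotheses of Lemma 1. Call their quadratic form $Q_z$.

The records hashed into $I_{j,z}$ form an initial run of the same cyclic order. If their number is $M$, then $G_j(z)$ differs from their sum of $f_0$ by at most $|M-z|\le|M-\mathbb EM|+1$. Since $\bar f_0=0$ and there are $O(N)$ cells,

$$\sum_jG_j(z)^2=O\big(Q_z(f_0)+Q_z(1)+N\big).$$

A window of $B$ records that starts at offset $z<2B$ in cell $j$ has sum $G_j(z+B)-G_j(z)$. A cell with $M_j$ records starts

$$(M_j-2B)_+\le(M_j-\mathbb EM_j)^2/B$$

other windows, each with squared sum at most $B^2$. Let $Q$ be the quadratic form of the cells themselves. Summing over all $N$ windows gives

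$$B\,V(f)=O\Big(\frac1B\sum_{z=0}^{3B}\frac{Q_z(f_0)+Q_z(1)+N}N+\frac{Q(1)}N\Big).$$

The right side is tame by Lemma 1 with $F=N$. So (2) and Theorem 1 hold with $v=1$.

Run only the second phase of Algorithm 1, with $R=1/(c\epsilon)$ and with $w$ ranging over the powers of two that are at least $R^2$. Statements (a)–(c) in the proof of Theorem 2 then hold in every round, except with probability $O(\delta)$. That proof gives correctness. The proof of Theorem 3, with $v=1$ for all six functions and $\epsilon^{-2}$ in place of $w^*$, gives the stated costs. □
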